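# Fixed point constraints that are compatible with every diagonal positive-definite matrix

Claude

*Autonomous unpublished manuscript*

**Abstract**

Adaptive learning rate methods for optimization over a fixed point set evaluate the constraint mapping in a diagonal metric dictated by the gradients. This paper determines which lists of constraints work with every such metric. For arbitrary closed convex sets, an error bound holds uniformly over all diagonal metrics if and only if coordinate projections commute with the intersection, and it then holds with constant one. For polyhedra, the same condition is necessary and sufficient for a fixed number of averaged projection steps to contract the Euclidean distance to the feasible set in all diagonal metrics. It also decides whether the AMSGrad-type fixed point method becomes feasible at a rate independent of the objective. Finally, we let the metric change after every projection onto a single linear constraint. A connected system of linear equations is then solved for all bounded changes of metric exactly when its matrix is, up to scaling and repetition, the incidence matrix of a signed graph or its transpose. For every other system, finitely many metrics suffice to cause exponential divergence.

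**MSC:** 47H09; 65K05; 90C15; 90C25

**Keywords:** Adaptive learning rate; Diagonal metric; Error bound; Fixed point; Projection method; Signed graph

## 1 Introduction

AdaGrad [2], Adam [3], and AMSGrad [4] rescale a stochastic gradient by a diagonal positive-definite matrix $H_n$. On a constrained problem, such methods also need a projection onto the feasible set $X$, which is impractical when $X$ is the intersection of many sets $C_1,\dots,C_M$. Iiduka [1] replaced this projection by a computable mapping $Q_{H_n}$ with fixed point set $X$, such as an average or a product of $H_n$-projections onto simple sets.

In that construction the list $C_1,\dots,C_M$ is written down once, whereas the metric is chosen afterwards by the gradients. The fixed point set is the same in every metric, but the angles between the sets are not. Moreover, $H_n$ is badly conditioned on the very problems for which adaptivity is intended. Existing analyses handle this by restricting the matrices: they are monotone and bounded in [1], and they are bounded with summable increases in the variable metric theory of Combettes and Vũ [5].

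We ask the complementary question. *Which lists of constraints work with every diagonal positive-definite matrix?*

The first contribution is an exact answer for error bounds (Theorem 5.1). Call the list *coordinate-consistent* if values of some of the variables that can be completed to a point of each $C_i$ can always be completed to a point of $X$. For such a list,

$$\mathrm d_H(x,X)^2\le\sum_{i=1}^M \mathrm d_H(x,C_i)^2$$

for every $x$ and every diagonal $H\succ O$. For any other list, this inequality fails even if an arbitrary constant is inserted. The sets need only be closed and convex.

The second contribution concerns convergence in the Euclidean norm. For polyhedra, we show that coordinate-consistency is necessary and sufficient for a fixed power of $Q_H$ to converge under completely arbitrary diagonal metrics (Theorem 5.2). It is also necessary and sufficient for the method of [1], run with such a power, to approach $X$ at a rate that does not depend on the objective (Theorem 5.3). The condition separates the applications in [1]. The sparse classifier ensemble constraints satisfy it, while the network utility constraints can violate it and are easily repaired (Example 4.1).

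The third contribution is a classification of the linear systems for which the metric may change after every single projection (Theorem 5.4). The stable connected systems form exactly two families: signed consensus constraints and signed flow conservation constraints.

## 2 Mathematical preliminaries

### 2.1 Definitions and propositions

We write $\mathbb D$ for the set of $N\times N$ diagonal positive-definite matrices $H=\mathsf{diag}(h_j)$, and $\kappa(H):=\max_jh_j/\min_jh_j$. Put $\langle x,y\rangle_H:=\langle x,Hy\rangle$. The associated norm, distance to a set $D$, and projection onto a nonempty closed convex set $D$ are denoted by $\|\cdot\|_H$, $\mathrm d_H(\cdot,D)$, and $P_{D,H}$. The subscript $H$ is dropped when $H=I$.

The mapping $P_{D,H}$ is nonexpansive in the $H$-norm and is unchanged when $H$ is multiplied by a positive number. If $y=P_{D,H}(x)$ and $z\in D$, then

$$\langle x-y,z-y\rangle_H\le0,\qquad \|y-z\|_H^2\le\|x-z\|_H^2-\mathrm d_H(x,D)^2.\tag{1}$$

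A *box* is a product of nonempty closed intervals. The projection onto a box is the same for all $H\in\mathbb D$. For a nonempty set $S\subset\{1,\dots,N\}$, let $\pi_S(x):=(x_j)_{j\in S}$. For $\epsilon\in(0,1]$, let $H_{S,\epsilon}\in\mathbb D$ have diagonal entries $1$ on $S$ and $\epsilon^2$ off $S$. The standard basis vectors are $e_1,\dots,e_N$.

**Proposition 2.1** ([6]) *For each matrix $B$ there is $K>0$ such that $\mathrm d(x,\{y:By\le b\})\le K\|(Bx-b)_+\|$ for all $x$ and all $b$ for which this polyhedron is nonempty.*

An *elementary vector* of a subspace is a nonzero member whose support is minimal under inclusion.

**Proposition 2.2** ([7, Theorem 1]) *Every vector $w$ of a subspace $\mathcal L$ of a Euclidean coordinate space is a sum of at most $\dim\mathcal L$ elementary vectors of $\mathcal L$, each of whose nonzero coordinates has the same sign as the corresponding coordinate of $w$.*

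For a matrix $B$ with $N$ columns, let $\chi(B)\ge1$ be the largest ratio $|g_j/g_l|$ with $g_l\neq0$, where $(g,Bg)$ ranges over the elementary vectors of $\{(x,Bx):x\in\mathbb R^N\}$. This is a circuit imbalance measure in the sense of [8]. It is finite because there are finitely many elementary vectors up to scaling. By Cramer's rule, it equals $1$ when $B$ is totally unimodular.

## 3 Convex stochastic optimization over an intersection

The setting is the following case of [1, Problem 3.1].

**Problem 3.1** Assume that

(A0) $C_1,\dots,C_M\subset\mathbb R^N$ are closed and convex, and $X:=\bigcap_{i=1}^MC_i\ne\emptyset$;

(A1) $f\colon\mathbb R^N\to\mathbb R$ is convex, and an oracle returns vectors $\mathsf G(x,\xi)$ with $\mathbb E[\mathsf G(x,\xi)]\in\partial f(x)$.

Minimize $f$ over $X$, using the oracle and the projections $P_{C_i,H}$ ($H\in\mathbb D$).

Assumption (A0) is in force throughout. For $H\in\mathbb D$, define

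$$Q_H:=\frac1M\sum_{i=1}^MP_{C_i,H}.\tag{2}$$

Every power $Q_H^k$ ($k\ge1$) is nonexpansive in the $H$-norm, and its fixed point set is $X$ by (1). Some results use the additional assumptions

(A2) $C_i=\{x:B_ix\le b_i\}$ is a polyhedron for each $i$;

(A3) $C$ is a bounded box that contains $X$ in its interior.

**Definition 3.1** The list $(C_i)_{i=1}^M$ is *coordinate-consistent* if

$$\pi_S(X)=\bigcap_{i=1}^M\pi_S(C_i)\quad\text{for every nonempty }S\subset\{1,\dots,N\}.\tag{3}$$

We also study the feasibility iteration that uses one constraint for each metric: for $\alpha\in(0,1)$,

$$x_{n+1}:=\alpha x_n+(1-\alpha)P_{C_{i_n},H_n}(x_n).\tag{4}$$

For linear constraints, its behavior is governed by the following notion.

**Definition 3.2** Consider the matrices with entries in $\{0,\pm1\}$ that have at most two nonzero entries in every row, or at most two nonzero entries in every column. A matrix is *of incidence type* if it is obtained from one of these by repeating rows and columns and by multiplying rows and columns by nonzero numbers.

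Every submatrix of a matrix of incidence type is again of incidence type.

### 3.1 Related problems and their algorithms

In a fixed norm, an inequality $\mathrm d(x,X)\le K\max_i\mathrm d(x,C_i)$ is called *linear regularity*, and it yields linear convergence of projection methods [9]. It holds for polyhedra [6], and on bounded sets under relative interior conditions [10]. Transferring it to the $H$-norm by equivalence of norms multiplies $K$ by $\kappa(H)^{1/2}$.

Some quantities are known to be bounded over all of $\mathbb D$. Stewart [11] and Todd [12] proved this for the Euclidean norm of the $H$-projection onto one subspace; see [13] for the history and the connection with Hoffman constants. These results concern the exact projection, rather than its approximation by projections onto several sets. Kelner et al. [14] obtain a weight-independent rate for a projection method on graphs by choosing the constraints according to the weights. Here the list must be chosen first.

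Condition (3) is closely related to global consistency in constraint satisfaction [15]. Conditions under which linear maps commute with an intersection are studied in [16]. We are not aware of an earlier connection between (3) and error bounds.

Iteration (4) converges by [5, Theorem 5.1] if every index recurs with bounded gaps, the matrices are uniformly bounded above and below, and $H_{n+1}\preceq(1+\eta_n)H_n$ with $\sum_n\eta_n<\infty$. For constraints of the form $x_j=x_l$, it is a consensus iteration, and the summability condition is known to be unnecessary [17]. In general its stability is a question about products of matrices [18], whose boundedness is undecidable for arbitrary finite families [19].

## 4 Proposed algorithm

We use Algorithm 1 of [1] with the AMSGrad matrices [1, (19)] and the constraint mapping $Q_H^k$. Repeating Euclidean feasibility steps between gradient steps is a known device; see, e.g., [20]. What matters here is whether $k$ can be fixed without knowing the metric.

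**Algorithm 1** Adaptive method with $k$ feasibility steps

**Require:** $k\ge1$; $\alpha,\beta\in(0,1)$; $(\beta_n)\subset[0,\bar\beta]$ with $\bar\beta<\sqrt\beta$; $(\lambda_n)\subset(0,1]$; $x_0\in C$

Set $m_{-1}=v_{-1}=\hat v_{-1}:=0$. For $n=0,1,\dots$:

1. $g_n:=\mathsf G(x_n,\xi_n)$ and $m_n:=\beta_nm_{n-1}+(1-\beta_n)g_n$.
2. $v_{n,j}:=\beta v_{n-1,j}+(1-\beta)g_{n,j}^2$ and $\hat v_{n,j}:=\max\{\hat v_{n-1,j},v_{n,j}\}$.
3. $H_n:=\mathsf{diag}(\sqrt{\hat v_{n,j}})$.
4. $y_n:=Q_{H_n}^k(x_n-\lambda_nH_n^{-1}m_n)$.
5. $x_{n+1}:=P_{C,H_n}[\alpha x_n+(1-\alpha)y_n]$.

As in [1], we consider runs in which the matrices $H_n$ are positive-definite. The analysis rests on three lemmas.

**Lemma 4.1** *If the list is coordinate-consistent, then every box that meets each $C_i$ meets $X$.*

*Proof* A *flat* will mean $\mathbb R^N$ or a set of the form $\{x:\pi_S(x)=u\}$. Call a convex set $D$ *good* if, for every flat $F$, the set $F\cap D$ meets $X$ whenever it meets each $C_i$. By (3) and (A0), $\mathbb R^N$ is good. It suffices to show that if $D$ is good, then so is $D':=D\cap\{x:\pm x_j\le t\}$.

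Let $y^i\in F\cap D'\cap C_i$ for each $i$. Since $D$ is good, there is $z\in F\cap D\cap X$. If $z\in D'$, we are done. Otherwise each segment $[y^i,z]\subset F\cap D\cap C_i$ meets the hyperplane $\{x:\pm x_j=t\}$. Thus the intersection $F'$ of $F$ with this hyperplane is a flat, and $F'\cap D$ meets each $C_i$. Hence $F'\cap D$, which is contained in $F\cap D'$, meets $X$. □

**Lemma 4.2** *Let $\pi_S(p)\in\bigcap_i\pi_S(C_i)$. There is $R>0$ such that, whenever $H\in\mathbb D$ satisfies $h_j\le\epsilon^2$ for all $j\notin S$,*

$$\max_i\mathrm d_H(p,C_i)\le R\epsilon,\qquad\|Q_H^k(x)-p\|_H\le\|x-p\|_H+kR\epsilon\quad(x\in\mathbb R^N,\ k\ge1).\tag{5}$$

*Proof* Choose $y^i\in C_i$ with $\pi_S(y^i)=\pi_S(p)$, and let $R\ge\max_i\|y^i-p\|$. Then $\|y^i-p\|_H\le R\epsilon$. Nonexpansivity gives $\|P_{C_i,H}(x)-p\|_H\le\|x-p\|_H+R\epsilon$. Average over $i$ and iterate. □

The same proof applies to any composition of $k$ convex combinations of the projections. The negative results of Sect. 5.1 therefore also hold for products of projections, as used in [1, Example 4.1].

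Under (A2), put

$$\chi:=\max_i\chi(B_i),\qquad\Gamma:=5MN\chi,\qquad k_0:=\lceil4MN\ln\Gamma\rceil.\tag{6}$$

These numbers depend neither on the metric nor on the vectors $b_i$. The next lemma replaces an arbitrary metric by one with bounded condition number. The underlying idea, that the size of a sufficiently large gap between weights hardly matters, comes from the layered least squares method of Vavasis and Ye [21].

**Lemma 4.3** *Suppose that (A2) holds. For each $H\in\mathbb D$ there is $\tilde H\in\mathbb D$ with $\kappa(\tilde H)\le\Gamma^{2(N-1)}$ such that, for all $i$ and $x$,*

$$\|P_{C_i,H}(x)-P_{C_i,\tilde H}(x)\|_{\tilde H}\le\frac1{4M}\,\mathrm d_{\tilde H}(x,C_i).$$

*Proof* Order the coordinates so that $h_1\ge\dots\ge h_N$. Define

$$\tilde h_1:=1,\qquad\tilde h_{j+1}:=\tilde h_j\max\{h_{j+1}/h_j,\ \Gamma^{-2}\}.$$

The bound on $\kappa(\tilde H)$ is immediate. For $l\le j$, the number $\tilde h_j-\tilde h_lh_j/h_l$ lies in $[0,\tilde h_j]$, and it vanishes unless $\tilde h_j\le\Gamma^{-2}\tilde h_l$.

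Let $y:=P_{C_i,H}(x)$ and $\tilde y:=P_{C_i,\tilde H}(x)$. Apply Proposition 2.2 to $(\tilde y-y,B_i(\tilde y-y))$ to obtain $\tilde y-y=\sum_qg^q$ with at most $N$ terms.

Let $g$ be one of these terms. Each coordinate of $B_i(y+g)$ lies between the corresponding coordinates of $B_iy$ and $B_i\tilde y$. Hence $y+g\in C_i$, and $\langle x-y,g\rangle_H\le0$ by (1). If $l$ is the first index in the support of $g$, then

$$\begin{aligned}
\langle x-y,g\rangle_{\tilde H}
&\le\sum_{j\ge l}\Big(\tilde h_j-\frac{\tilde h_lh_j}{h_l}\Big)(x_j-y_j)g_j
\le\sum_{j:\ \tilde h_j\le\Gamma^{-2}\tilde h_l}\tilde h_j|x_j-y_j||g_j|\\
&\le\|x-y\|_{\tilde H}\big(N\Gamma^{-2}\tilde h_l\chi^2g_l^2\big)^{1/2}
\le\frac{\sqrt N\chi}{\Gamma}\|x-y\|_{\tilde H}\|g\|_{\tilde H}.
\end{aligned}$$

Since the signs of the $g^q$ agree and $\tilde H$ is diagonal, $\sum_q\|g^q\|_{\tilde H}^2\le\|\tilde y-y\|_{\tilde H}^2$. Thus $\sum_q\|g^q\|_{\tilde H}\le\sqrt N\|\tilde y-y\|_{\tilde H}$. Using (1) for $\tilde y$ and summing over $q$, we obtain

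$$\|\tilde y-y\|_{\tilde H}^2\le\langle x-y,\tilde y-y\rangle_{\tilde H}\le\frac1{5M}\|x-y\|_{\tilde H}\|\tilde y-y\|_{\tilde H}.$$

Finally, $\|x-y\|_{\tilde H}\le\mathrm d_{\tilde H}(x,C_i)+\|\tilde y-y\|_{\tilde H}$ and $5M-1\ge4M$, which gives the assertion. □

**Example 4.1** Suppose that each $C_i$ is preserved when arbitrary coordinates are set to zero. Then the list is coordinate-consistent, because a point of $\bigcap_i\pi_S(C_i)$, padded with zeros, lies in $X$.

(i) Classifier ensemble with sparsity [1, (23), (24)]: The sets $\mathbb R^N_+$ and $\{x:\|x\|_1\le t_1\}$ have this property, so they satisfy (3).

(ii) Network utility maximization [1, (28)]: The list consists of the link constraints $\sum_{s\in\mathcal S(l)}x_s\le c_l$ and the source constraints $0\le x_s\le M_s$. Condition (3) already fails for $x_1+x_2\le1$, $0\le x_1\le2$, $0\le x_2\le2$. The value $x_1=2$ is compatible with each constraint separately, but not with $X$.

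Now intersect every link constraint with $\mathbb R^N_+$. This leaves $X$ unchanged and gives (3), with $\chi=1$, for every network. The new projections remain simple. Their coordinates are $\max\{x_s-\tau/h_s,0\}$ on $\mathcal S(l)$ and $\max\{x_s,0\}$ elsewhere, where $\tau\ge0$ is the least value for which the capacity is respected.

(iii) Half-spaces: Here $\pi_S(C_i)=\mathbb R^S$ unless the normal of $C_i$ is supported in $S$. Thus (3) says that, for each $S$, the inequalities involving only the variables in $S$ describe $\pi_S(X)$. Fourier–Motzkin elimination produces such a list for every polyhedron. The list may have to be exponentially long (Corollary 5.1).

## 5 Convergence analyses and comparisons

### 5.1 Convergence analyses of Algorithm 1

#### 5.1.1 Closed convex constraints

We begin with the behavior of $Q_H$ in its own norm.

**Theorem 5.1** *The following statements are equivalent. In (iii)–(vi), the inequality is required for all $H\in\mathbb D$ and all $x\in\mathbb R^N$.*

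(i) *The list $(C_i)$ is coordinate-consistent.*

(ii) *Every box that meets each $C_i$ meets $X$.*

(iii) $\mathrm d_H(x,X)^2\le\sum_i\mathrm d_H(x,C_i)^2$.

(iv) $\mathrm d_H(Q_H(x),X)^2\le(1-1/M)\,\mathrm d_H(x,X)^2$.

(v) *There are $k\ge1$ and $\rho<1$ such that $\mathrm d_H(Q_H^k(x),X)\le\rho\,\mathrm d_H(x,X)$.*

(vi) *There is $K$ such that $\mathrm d_H(x,X)\le K\max_i\mathrm d_H(x,C_i)$.*

*If these statements fail and $X$ is bounded or polyhedral, then there are $c>0$, $p\notin X$, and matrices $H\in\mathbb D$ of every condition number such that*

$$\mathrm d_H(p,X)\ge c\,\kappa(H)^{1/2}\max_i\mathrm d_H(p,C_i).$$

*Proof* (i)⇒(ii) is Lemma 4.1.

(ii)⇒(iii): Let $y^i:=P_{C_i,H}(x)$. The smallest box containing $y^1,\dots,y^M$ contains some $z\in X$. For each $j$,

$$(z_j-x_j)^2\le\max_i(y^i_j-x_j)^2\le\sum_i(y^i_j-x_j)^2.$$

Multiply by $h_j$ and sum over $j$.

(iii)⇒(iv): With $z:=P_{X,H}(x)$, convexity and (1) give

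$$\|Q_H(x)-z\|_H^2\le\mathrm d_H(x,X)^2-\frac1M\sum_i\mathrm d_H(x,C_i)^2.$$

(iv)⇒(v) is immediate.

(v)⇒(vi): The triangle inequality and nonexpansivity give

$$(1-\rho)\,\mathrm d_H(x,X)\le\|x-Q_H^k(x)\|_H\le k\|x-Q_H(x)\|_H\le k\max_i\mathrm d_H(x,C_i).$$

(vi)⇒(i): Let $\pi_S(p)\in\bigcap_i\pi_S(C_i)$, and let $z^\epsilon$ be the projection of $p$ onto $X$ in the $H_{S,\epsilon}$-norm. By (5), $\|z^\epsilon-p\|_{H_{S,\epsilon}}\le KR\epsilon$. Hence $\|z^\epsilon-p\|\le KR$ and $\|\pi_S(z^\epsilon-p)\|\le KR\epsilon$. A cluster point as $\epsilon\to0$ belongs to $X$ and agrees with $p$ on $S$. The other inclusion in (3) always holds.

For the last assertion, choose $S$ and $p$ with $\pi_S(p)\in\bigcap_i\pi_S(C_i)\setminus\pi_S(X)$. The set $S$ is proper, so $H:=H_{S,\epsilon}$ has $\kappa(H)=\epsilon^{-2}$. Since $\pi_S(X)$ is closed, $\mathrm d_H(p,X)\ge\mathrm d(\pi_S(p),\pi_S(X))>0$. Now apply (5). □

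For polyhedra there is thus no intermediate behavior. The worst error bound constant is either independent of $\kappa(H)$ or of the full order $\kappa(H)^{1/2}$ given by equivalence of norms.

The same degenerate metrics show that the averaged subgradient projections of [1, (1), (11)] may need exponentially many constraint functions to be uniformly effective.

**Corollary 5.1** *Let $X=\{x\in\mathbb R^N_+:\|x\|_1\le1\}$ be written as $\bigcap_{i=1}^M\{f_i\le0\}$ with convex $f_i\colon\mathbb R^N\to\mathbb R$. Let $T_H$ be a convex combination of the corresponding subgradient projections in the $H$-norm, with the subgradients chosen independently of $H$. If there is $\rho<1$ such that $\mathrm d_H(T_H(x),X)\le\rho\,\mathrm d_H(x,X)$ for all $H\in\mathbb D$ and all $x$, then $M\ge\binom N{\lceil N/2\rceil}$.*

*Proof* Let $q:=\lceil N/2\rceil$ and $x:=(\tau,\dots,\tau)$, where $(q-1)\tau\le1<q\tau$. Each subgradient projection that moves $x$ projects it onto a half-space $D_i\supset X$ that excludes $x$ and does not depend on $H$. As above, $(1-\rho)\mathrm d_H(x,X)\le\max_i\mathrm d_H(x,D_i)$.

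Let $|S|=q$ and $H=H_{S,\epsilon}$. As $\epsilon\to0$, the left side stays bounded away from zero because $\pi_S(x)\notin\pi_S(X)$. On the other hand, $\mathrm d_H(x,D_i)\to0$ unless the normal of $D_i$ is supported in $S$. So some normal is supported in $S$.

Its support cannot be a proper subset $S'$ of $S$, since $\pi_{S'}(x)\in\pi_{S'}(X)$ would then imply $x\in D_i$. Different sets $S$ therefore require different indices $i$. □

#### 5.1.2 Polyhedral constraints

Contraction in the $H$-norm says little about coordinates of small weight, and it cannot simply be iterated when $H$ changes. Lemma 4.3 removes both difficulties.

**Theorem 5.2** *Suppose that (A2) holds, and let $\Gamma$ and $k_0$ be given by (6).*

(i) *If the list is coordinate-consistent, then, for all $H\in\mathbb D$, $x\in\mathbb R^N$, and $k\ge1$,*

$$\mathrm d(Q_H^k(x),X)\le\Gamma^{N-1}\Big(1-\frac1{4M}\Big)^k\mathrm d(x,X).\tag{7}$$

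*For $k\ge k_0$, the factor is at most $1/5$. The iteration $x_{n+1}:=Q^k_{H_n}(x_n)$ then satisfies $\mathrm d(x_n,X)\le5^{-n}\mathrm d(x_0,X)$ for every sequence $(H_n)\subset\mathbb D$.*

(ii) *Otherwise there are $x_0$ and $\delta>0$ such that, for every $k$, some entrywise nondecreasing sequence $(H_n)\subset\mathbb D$ makes this iteration satisfy $\mathrm d(x_n,X)\ge\delta$ for all $n$.*

*Proof* (i) Let $\tilde H$ be given by Lemma 4.3. That lemma, the inclusions $X\subset C_i$, and Theorem 5.1(iv) yield

$$\begin{aligned}
\mathrm d_{\tilde H}(Q_H(x),X)&\le\mathrm d_{\tilde H}(Q_{\tilde H}(x),X)+\|Q_H(x)-Q_{\tilde H}(x)\|_{\tilde H}\\
&\le\Big(\sqrt{1-\frac1M}+\frac1{4M}\Big)\mathrm d_{\tilde H}(x,X)\le\Big(1-\frac1{4M}\Big)\mathrm d_{\tilde H}(x,X).
\end{aligned}$$

Since $\tilde H$ does not depend on $x$, this can be iterated. Passing to the Euclidean norm costs the factor $\kappa(\tilde H)^{1/2}\le\Gamma^{N-1}$, which proves (7). For $k\ge k_0$, the factor in (7) is at most $1/\Gamma\le1/5$.

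(ii) Choose $S$ and $p$ with $\pi_S(p)\in\bigcap_i\pi_S(C_i)$ and $2\delta:=\mathrm d(\pi_S(p),\pi_S(X))>0$. Let $x_0:=p$ and $H_n:=H_{S,\epsilon_n}$, where $(\epsilon_n)$ is decreasing and $kR\sum_n\epsilon_n\le\delta$. By (5),

$$\|x_{n+1}-p\|_{H_{n+1}}\le\|x_{n+1}-p\|_{H_n}\le\|x_n-p\|_{H_n}+kR\epsilon_n.$$

Thus $\|\pi_S(x_n-p)\|\le\delta$, and so $\mathrm d(x_n,X)\ge\delta$. Replacing $H_n$ by $\epsilon_n^{-2}H_n$ makes the sequence nondecreasing without changing the iterates. □

We now turn to the matrices that Algorithm 1 actually generates. Fix its parameters and $x_0$, and let

$$\Delta_n:=\sup\mathrm d(x_n,X),$$

where the supremum is over all objectives and oracles satisfying (A1) and over all sample paths.

**Theorem 5.3** *Suppose that (A2) and (A3) hold and that $\lambda_n:=(n+1)^{-\eta}$ with $\eta\in(0,1]$.*

(i) *If the list is coordinate-consistent and $k\ge k_0$, then, with $\rho:=(1+4\alpha)/5$,*

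$$\Delta_n\le\rho^n\mathrm d(x_0,X)+\frac{(1-\alpha)\sqrt N}{5\sqrt{1-\beta}\,(1-\bar\beta/\sqrt\beta)}\sum_{l=0}^{n-1}\rho^{n-1-l}\lambda_l=\mathcal O(n^{-\eta}).$$

(ii) *Otherwise there is $\delta>0$ such that $\limsup_{n\to\infty}\Delta_n\ge\delta$ for every $k$ and every $x_0\in C$. This remains true if the supremum is restricted to linear objectives with exact gradients.*

*Proof* (i) We use the familiar bound on the length of an Adam-type step. For $l\le n$ we have $h_{n,j}^2\ge v_{n,j}\ge(1-\beta)\beta^{n-l}g_{l,j}^2$. Hence

$$|m_{n,j}|\le\sum_{l=0}^n\bar\beta^{\,n-l}|g_{l,j}|\le\frac{h_{n,j}}{\sqrt{1-\beta}\,(1-\bar\beta/\sqrt\beta)}.$$

The mapping $P_{C,H_n}=P_C$ does not increase the Euclidean distance to $X$. Convexity of this distance and Theorem 5.2(i) give

$$\mathrm d(x_{n+1},X)\le\alpha\,\mathrm d(x_n,X)+\frac{1-\alpha}5\big(\mathrm d(x_n,X)+\lambda_n\|H_n^{-1}m_n\|\big).$$

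The assertion follows by induction.

(ii) Choose $S$ and $p'$ with $\pi_S(p')\in\bigcap_i\pi_S(C_i)\setminus\pi_S(X)$. Choose $z'\in X$ so that $\pi_S(z')$ is the point of $\pi_S(X)$ nearest to $\pi_S(p')$. Every $p\ne z'$ on the segment $[z',p']$ satisfies $\pi_S(p)\in\bigcap_i\pi_S(C_i)\setminus\pi_S(X)$. By (A3), we can choose such a $p$ in $C$.

Since $X$ is compact, there are $\delta>0$ and a unit vector $c\in\mathbb R^S$ with no zero coordinate such that

$$\langle c,\pi_S(z-p)\rangle\ge2\delta\quad(z\in X).\tag{8}$$

For $\epsilon\in(0,1]$, extend $c$ to $c^\epsilon\in\mathbb R^N$ by giving it the value $\epsilon^2$ off $S$. Run the algorithm on $f:=\langle c^\epsilon,\cdot\rangle$ with exact gradients. Every $H_n$ is then a multiple of $H:=\mathsf{diag}(|c^\epsilon_j|)\preceq I$, and

$$\lambda_nH_n^{-1}m_n=t_nH^{-1}c^\epsilon,\qquad t_n:=\lambda_n\frac{1-\beta_0\cdots\beta_n}{\sqrt{1-\beta^{n+1}}}.$$

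The numbers $t_n$ do not depend on $\epsilon$, tend to zero, and have infinite sum. Moreover, $\|H^{-1}c^\epsilon\|_H^2\le N$. Expand $\|x_n-t_nH^{-1}c^\epsilon-p\|_H^2$, and use (5), convexity, and $p\in C$. Since $C$ is bounded, we obtain

$$\|x_{n+1}-p\|_H^2\le\|x_n-p\|_H^2-(1-\alpha)t_n\big(2\langle c,\pi_S(x_n-p)\rangle-Nt_n\big)+K\epsilon,$$

with $K$ independent of $n$ and $\epsilon$.

Suppose that there is $n_0$ such that $\mathrm d(x_n,X)\le\delta$ for all $n\ge n_0$ and all $\epsilon$. Increase $n_0$ so that also $Nt_n\le\delta$ for $n\ge n_0$. By (8), $\langle c,\pi_S(x_n-p)\rangle\ge\delta$ for these $n$. Summation gives

$$(1-\alpha)\delta\sum_{n=n_0}^{n_1}t_n\le(\operatorname{diam}C)^2+(n_1+1)K\epsilon.$$

Letting first $\epsilon\to0$ and then $n_1\to\infty$ yields a contradiction. □

### 5.2 Convergence analysis with one constraint for each metric

Let $A=(a_{ij})\in\mathbb R^{M\times N}$, and write $a_i(x):=\sum_ja_{ij}x_j$. In this subsection,

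$$C_i:=\{x:a_i(x)\in\Lambda_i\},$$

where each $\Lambda_i$ is a closed interval. This covers hyperplanes, hyperslabs, and half-spaces.

The *graph of $A$* joins row $i$ to column $j$ when $a_{ij}\ne0$. We assume that it is connected. Otherwise (4) splits into independent iterations on the components.

For $a_{ij}\neq0$, define

$$E_{ij}x:=x-\frac{a_i(x)}{a_{ij}}e_j.$$

This mapping solves the equation $a_i(x)=0$ for the variable $x_j$. It fixes $\ker A$ pointwise and therefore acts on $V:=\mathbb R^N/\ker A$. A *word* is a finite product of these mappings, the empty word being $I$.

Put $r_i(x):=a_i(x)-P_{\Lambda_i}(a_i(x))$. Then

$$P_{C_i,H}(x)=x-r_i(x)\sum_{j:\,a_{ij}\ne0}\frac{w_{ij}(H)}{a_{ij}}e_j,\qquad w_{ij}(H):=\frac{a_{ij}^2/h_j}{\sum_la_{il}^2/h_l}.\tag{9}$$

For $z\in X$, the number $r_i(x)$ lies between $0$ and $a_i(x-z)$. Hence (4) reads

$$x_{n+1}-z=\Big[(1-\sigma_n)I+\sigma_n\sum_jw_{i_nj}(H_n)E_{i_nj}\Big](x_n-z),\tag{10}$$

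where $\sigma_n:=(1-\alpha)r_{i_n}(x_n)/a_{i_n}(x_n-z)\in[0,1-\alpha]$, with $0/0:=0$. The bracket is a convex combination of words.

**Lemma 5.1** *If $A$ is of incidence type, then $V$ has a norm in which every $E_{ij}$ is nonexpansive. Otherwise the words form an unbounded set of operators on $V$.*

*Proof* Scaling or repeating a row does not change the set of mappings $E_{ij}$, and scaling a column conjugates them. If columns $j$ and $l$ are equal, then replacing $x_j,x_l$ by their sum identifies $V$ with the corresponding space for the matrix without column $l$. Under this identification, $E_{ij}$ and $E_{il}$ coincide. Thus the operations in Definition 3.2 affect neither conclusion.

Suppose that $A$ has entries in $\{0,\pm1\}$. If each row has at most two nonzero entries, then $E_{ij}$ replaces $x_j$ by $0$ or by some $\pm x_l$. The quotient norm of $\|\cdot\|_\infty$ therefore works. If each column has at most two nonzero entries, then $E_{ij}$ sets the $i$th entry of $Ax$ to zero and adds its old value, up to sign, to at most one other entry. The norm $\|Ax\|_1$ therefore works.

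Conversely, suppose that the words are bounded on $V$, so that $AWx$ is bounded over all words $W$ for each $x$. We may assume that no two rows and no two columns are proportional. We show in three steps that $A$ is of incidence type.

*Step 1: After scaling, all nonzero entries are $\pm1$.* Consider a cycle $j_1,i_1,j_2,\dots,j_q,i_q,j_{q+1}=j_1$ in the graph, and put

$$\gamma:=\prod_{p=1}^q\Big(-\frac{a_{i_pj_p}}{a_{i_pj_{p+1}}}\Big).$$

Suppose first that the cycle has no chord. On vectors supported on its columns, $E_{i_pj_{p+1}}$ sets $x_{j_{p+1}}$ equal to $-a_{i_pj_p}x_{j_p}/a_{i_pj_{p+1}}$. Hence $W:=E_{i_qj_1}\cdots E_{i_1j_2}$ satisfies

$$a_{i_1}(W^ne_{j_1})=a_{i_1j_1}\gamma^{n-1}(\gamma-1)\quad(n\ge1).$$

So $|\gamma|\le1$, and reversing the cycle gives $|\gamma|=1$.

A chord splits a cycle into two shorter cycles whose values of $|\gamma|$ multiply to that of the original. By induction, $|\gamma|=1$ for every cycle. Scale $A$ so that the entries on a spanning tree have absolute value one. Every other nonzero entry closes a cycle and so has absolute value one as well.

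*Step 2: Every $2\times2$ submatrix without zero entries is nonsingular.* Suppose that this fails in rows $r,s$ and columns $j,l$. After sign changes, the four entries equal $1$. Since the rows are not proportional, there is $x$ with $a_r(x)=0$ and $a_s(x)=1$. Then

$$(E_{rj}E_{sl})^nx=x+n(e_j-e_l).$$

Since the columns are not proportional, $A(e_j-e_l)\ne0$. This contradicts boundedness.

*Step 3: A row and a column cannot both have degree at least three.* Suppose otherwise. Choose such a row and column at the least possible distance, and join them by a shortest path $r_0,c_0,r_1,c_1,\dots,r_q,c_q$, where $q\ge0$. This path has no chord, and its interior vertices have degree two. Choose two columns $j,l$ adjacent to $r_0$ and two rows $s,t$ adjacent to $c_q$, all off the path. Changing signs along a tree, we arrange that

$$a_{r_pc_p}=1\ \ (p\geq0),\qquad a_{r_pc_{p-1}}=-1\ \ (p\ge1),\qquad a_{r_0j}=a_{r_0l}=-1,\qquad a_{sc_q}=a_{tc_q}=1.$$

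Within the chosen rows and columns, the only other entries that may be nonzero lie in the block $\{s,t\}\times\{j,l\}$. Step 2, applied with row $r_0$ or with column $c_q$, shows that no row or column of this block contains two equal nonzero entries.

Let $U:=\bigcap_p\ker a_{r_p}$ and $u_j:=e_j+\sum_pe_{c_p}\in U$. The word

$$T_{sj}:=E_{r_0j}E_{r_1c_0}\cdots E_{r_qc_{q-1}}E_{sc_q}$$

satisfies

$$T_{sj}x=x-a_s(x)u_j\quad(x\in U),\qquad\text{and}\qquad a_s(u_j)=1+a_{sj}.$$

The same holds with $t$ in place of $s$, or with $l$ in place of $j$.

Suppose that the block contains $-1$, say $a_{sj}=-1$. Then $a_s(u_j)=0$, whereas $a_s(u_l)\ne0$ and $a_t(u_j)\neq0$. So $T_{sj}^nu_l=u_l-na_s(u_l)u_j$ is unbounded in $V$, a contradiction.

The block therefore has entries in $\{0,1\}$, with at most one $1$ in each row and column. Interchanging $j$ and $l$ if necessary, we have $a_{sl}=a_{tj}=0$. Put

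$$w:=(1+a_{tl})u_j-u_l,\qquad\gamma:=(1+a_{sj})(1+a_{tl})\in\{1,2,4\}.$$

Then $w\in U':=U\cap\ker a_t$ and $a_s(w)=\gamma-1$. Moreover, $T:=T_{tj}T_{sl}$ satisfies

$$Tx=x+a_s(x)w\quad(x\in U').$$

If $\gamma>1$, then $T^nw=\gamma^nw$ is unbounded in $V$.

If $\gamma=1$, then the block is zero and $w=e_j-e_l\notin\ker A$. In this case $a_s$ does not vanish on $U'$. Otherwise $a_s=\mu a_t+\sum_p\mu_pa_{r_p}$ for some coefficients, and inspecting the columns $j,c_0,\dots,c_{q-1}$ in turn gives $\mu_0=\dots=\mu_q=0$, so rows $s$ and $t$ would be proportional. Choose $x\in U'$ with $a_s(x)=1$. Then $T^nx=x+nw$ is unbounded in $V$.

Both cases are impossible, which completes Step 3. Steps 1 and 3 show that $A$ is of incidence type. □

The next lemma expresses irreducibility. Using irreducibility to pass from unboundedness to exponential growth is standard in the theory of matrix products; see [18].

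**Lemma 5.2** *For each nonzero $v\in V$, the vectors $Wv-v$, where $W$ ranges over the words of length at most $N$, span $V$.*

*Proof* Let $U_q$ be the span obtained from the words of length at most $q$. The identity $EWv-v=E(Wv-v)+(Ev-v)$ gives $U_{q+1}=U_1+\sum_{i,j}E_{ij}U_q$. The increasing chain $(U_q)$ is therefore constant from its first repetition onward. Since $\dim V\le N$, the space $U_N$ is invariant under every $E_{ij}$.

Some $a_i(v)$ is nonzero, so $U_N$ contains the class of some $e_j$. If $a_{ij}a_{il}\ne0$, then it also contains the class of $e_j-E_{il}e_j=(a_{ij}/a_{il})e_l$. Connectedness gives $U_N=V$. □

Call a sequence $(i_n,H_n)$ *$(L,\bar\kappa)$-admissible* if every $L$ consecutive indices include all rows and $\kappa(H_n)\le\bar\kappa$ for all $n$. No relation between successive matrices is imposed.

**Theorem 5.4** *Let the graph of $A$ be connected, let $\alpha\in(0,1)$, and consider iteration (4).*

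(i) *Suppose that $A$ is of incidence type. For all $L$ and $\bar\kappa$ there are $K>0$ and $\rho<1$, depending only on $A,\alpha,L,\bar\kappa$, such that every $(L,\bar\kappa)$-admissible sequence gives*

$$\mathrm d(x_n,X)\le K\rho^n\mathrm d(x_0,X).$$

*Moreover, $(x_n)$ converges to a point of $X$.*

(ii) *Suppose that $A$ is not of incidence type and that the intervals $\Lambda_i$ are bounded. For every $x_0$ sufficiently far from $X$ there is an admissible sequence, using only finitely many matrices, for which $\mathrm d(x_n,X)$ tends to infinity exponentially fast. If all the constraints are equations, this holds for every $x_0\notin X$.*

*Proof* (i) Let $\nu$ be the norm given by Lemma 5.1, regarded also as a seminorm on $\mathbb R^N$. By (10), $\nu(x_n-z)$ is nonincreasing for each $z\in X$. We may normalize the matrices so that $I\preceq H_n\preceq\bar\kappa I$. The weights in (9) then have a lower bound $w_0>0$.

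We first prove the following claim about recursion (10). *If there are $L'$ and $\sigma>0$ such that every $L'$ consecutive steps include, for each row $i$, a step with $i_n=i$ and $\sigma_n\ge\sigma$, then $A(x_n-z)\to0$.*

Expand the product of $NL'$ consecutive brackets in (10) as a convex combination of words. Any word of length at most $N$ arises by choosing its factors from successive groups of $L'$ steps and choosing $I$ elsewhere. Its coefficient is therefore at least $\theta:=\alpha^{NL'}(\sigma w_0)^N$. Hence the product has operator norm at most $1-\theta+\theta\|\bar W\|$, where $\bar W$ is the average of all words of length at most $N$.

Suppose that $\|\bar W\|=1$. Then there are a unit vector $v\in V$ and a linear functional $\phi$ of norm one with $\phi(\bar Wv)=1$. This forces $\phi(Wv)=1$ for all these words, including the empty one. Lemma 5.2 then gives $\phi=0$, a contradiction. So $\|\bar W\|<1$, and the claim follows.

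Next, define a *run* to consist of intervals $\Lambda_i\ni0$, a normalized $(L,\bar\kappa)$-admissible sequence, and the resulting iterates, viewed in $V$, with $\nu(x_0)\le1$. Topologize the intervals by their endpoints in $[-\infty,0]\times[0,\infty]$. The runs form a compact set in the product topology, and this set is invariant under shifts of time.

Fix $\epsilon>0$, and let $\Omega$ be the set of runs with $\max_i|r_i(x_n)|\ge\epsilon$ for all $n$. It is closed and shift-invariant. We show that it is empty.

For a run in $\Omega$, put $J:=\{i_n:r_{i_n}(x_n)\ne0\}$. This set is nonempty, since otherwise the iterates are constant and satisfy all the constraints. Suppose that $\Omega\neq\emptyset$, and choose a run in it for which $J$ is minimal.

For each $i\in J$ there is $q$ such that every $q$ consecutive steps include one with $i_n=i$ and $|r_i(x_n)|\ge1/q$. Otherwise a limit of shifts would be a run in $\Omega$ whose set is contained in $J\setminus\{i\}$. Take $z=0$ in (10). Since $\nu(x_n)\le1$, the numbers $\sigma_n$ are bounded away from zero at these steps.

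Now take a connected component of the submatrix formed by the rows in $J$ and the columns adjacent to them. It is of incidence type, and the steps that use other rows leave its variables unchanged. The claim, applied to this component, gives $a_i(x_n)\to0$ for each of its rows. Since $0\in\Lambda_i$, we get $r_i(x_n)\to0$, a contradiction. Thus $\Omega=\emptyset$.

By compactness there is $n_0$ such that every run has $\max_i|r_i(x_n)|<\epsilon$ for some $n\le n_0$. Let $\mathrm d_\nu$ denote distance with respect to $\nu$. Proposition 2.1 gives $\mathrm d_\nu(x,X)\le K_0\max_i|r_i(x)|$, with $K_0$ independent of the intervals. Choose $\epsilon:=1/(2K_0)$.

Any orbit starting outside $X$ becomes a run with $\mathrm d_\nu(x_0,X)=\nu(x_0)=1$ after a translation and a dilation. Hence the nonincreasing sequence $\mathrm d_\nu(x_n,X)$ is at least halved every $n_0$ steps. Since $X+\ker A=X$, this distance is equivalent to the Euclidean distance to $X$, with constants depending only on $A$. This proves the estimate. By (9), the step lengths are summable, so $(x_n)$ converges to a point of $X$.

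(ii) Give $V$ the norm $\nu(x):=\|Ax\|$, and let $F$ range over the words of length at most $N$. By Lemma 5.2, the vectors $Fv$ span $V$ whenever $v\ne0$. Compactness of the unit spheres gives $c>0$ such that

$$\max_F\nu(TFv)\ge c\|T\|\nu(v)$$

for every operator $T$ on $V$ and every $v\in V$.

Put $\Pi_{i,H}:=\sum_jw_{ij}(H)E_{ij}$, which is the $H$-projection onto $\ker a_i$, and $R_{i,H}:=\alpha I+(1-\alpha)\Pi_{i,H}$. The sweep $Z:=R_{M,I}\cdots R_{1,I}$ is invertible on $V$. By Lemma 5.1, there is therefore a word $W$ with $c\|ZW\|\ge4$.

We have $R_{i,H}^q=\alpha^qI+(1-\alpha^q)\Pi_{i,H}$. This tends to $E_{ij}$ as $q\to\infty$ and $h_j\to0$, with the other entries of $H$ fixed. In each of the finitely many products $ZWF$, replace every factor $E_{ij}$ by a sufficiently accurate approximation of this form. We obtain finitely many products $T_F$ of mappings $R_{i,H}$, each using every row, such that

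$$\max_F\nu(T_Fv)\ge3\nu(v)\quad(v\in V).$$

Fix $z\in X$. The difference $|r_i(x)-a_i(x-z)|$ is at most the length of $\Lambda_i$. Consequently, from any point $x$, the steps of (4) prescribed by a suitable $T_F$ lead to a point $x'$ with

$$\nu(x'-z)\ge3\nu(x-z)-K_1.$$

Here $K_1$ does not depend on $x$, and $K_1=0$ when all the constraints are equations.

If $\nu(x_0-z)>K_1$, we can thus double $\nu(x_n-z)$ repeatedly, using blocks of steps from a finite list. The resulting sequence is admissible. The blocks have bounded length, each step at most multiplies $1+\nu(x_n-z)$ by a constant, and $\nu(\cdot-z)$ is bounded on $X$. Hence $\mathrm d(x_n,X)$ grows exponentially. Finally, $z+\ker A\subset X$ shows that $\nu(x_0-z)$ is at least a positive multiple of $\mathrm d(x_0,X)$, which gives the stated conditions on $x_0$. □

The proof of Lemma 5.1 also provides the test for stability: delete proportional rows and columns, normalize along a spanning tree, check that all nonzero entries are $\pm1$, and count them. For example, the system $x_1+x_2=0$, $x_1+2x_2=0$ is unstable. Flow conservation on any network is stable.

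### 5.3 Comparisons with the existing analyses

For nonexpansive constraint mappings, [1, Corollary 5.1] bounds the time average of $\mathbb E[\|x_n-Q_{H_n}(x_n)\|_{H_n}^2]$ by $\mathcal O(n^{-\eta})$, with constants that depend on the gradients and the matrices. Theorem 5.1 determines when the residual of (2) controls the distance to $X$ uniformly in the metric.

For coordinate-consistent polyhedra, Theorem 5.3(i) bounds the unsquared Euclidean distance by $\mathcal O(n^{-\eta})$, at every iterate and on every sample path, with no assumption on the size of the gradients. The price is $k_0$ evaluations of $Q_{H_n}$ per gradient. Since $Q_H^k$ is an admissible mapping in [1], the objective bounds proved there remain available under their own hypotheses. By Theorem 5.3(ii), no fixed number of evaluations gives such a uniform rate for any other list.

Compared with [5, Theorem 5.1], Theorem 5.2(i) removes every restriction on the diagonal matrices. Theorem 5.4 identifies exactly the linear systems for which the restriction on their variation can be dropped from the one-constraint iteration.

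The two structural conditions are independent. The equations $x_1=x_2$, $x_2=x_3$ are of incidence type but violate (3) for $S=\{1,3\}$. The equations $x_1=0$, $x_2=0$, $x_1+x_2=0$, $x_1+2x_2=0$ satisfy (3) but are not of incidence type.

## 6 Conclusion

Whether a fixed point constraint tolerates adaptive diagonal metrics depends on how the feasible set is described. Coordinate-consistency is equivalent to a metric-independent error bound for closed convex sets. For polyhedra, it is also equivalent to metric-independent and objective-independent feasibility rates. When the metric changes after each projection, the stable connected linear systems are exactly those of incidence type.

We have not determined the smallest possible $k_0$ in Theorem 5.2. In addition, the divergence statement in Theorem 5.4 concerns two-sided constraints. For systems of one-sided inequalities, incidence type is sufficient for convergence, and the full classification remains open.
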